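\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Prob}[1]{\mathbb{P}\bigl[#1\bigr]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AD}{\mathcal{A}_{\mathcal{D}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zm}{\mathcal{Z}_{\mathrm{miss}}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\data}{\underline{\mathbf{z}}}
\newcommand{\NA}{\mathbf{NA}}

\title{A Short Proof of Privacy Amplification by Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

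\begin{document}
\maketitle

\begin{abstract}
Sensitive datasets are often incomplete, and a record that may go unobserved should be easier to protect. Roburin, Pinot and Scornet recently turned this idea into an amplification theorem for arbitrary differentially private algorithms, valid even when missingness depends on the hidden values. Their proof uses three couplings, an auxiliary mixture and several divergence inequalities. We prove the full theorem directly from the definition of differential privacy, by bounding one average from above, bounding another from below, and subtracting. The argument also gives a sharper bound. As a result, the penalty for data missing not at random disappears from the worst-case guarantee.
\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much one individual's record can affect the output of an analysis \citep{dwork2006}. The limit is expressed through two parameters, $\epsilon$ and $\delta$. Lowering them usually requires more noise, so it is useful to know when randomness already present in the data can do part of the work.

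Missing values are one source of such randomness. Following \citet{rubin1976}, data are Missing Completely At Random (MCAR) when the missingness pattern ignores the data, Missing At Random (MAR) when it depends on observed values alone, and Missing Not At Random (MNAR) otherwise. The main theorem of \citet[Theorem~3.1]{roburin2026} quantifies privacy amplification in all three scenarios. The delicate one is MNAR, where replacing a record also changes the probability that it is seen.

\subsection{Contributions}

Our aim is to make this theorem easy to verify and to reuse.

\textbf{1. Proving the general theorem from the definition of DP.} Section~\ref{sec:generic} states the theorem at full strength, together with a sharper form. The complete proof is Appendix~\ref{app:main}, and it invokes no other result. We fix an output event, view its probability as a function of the differing record, and subtract the infimum of this function. The remainder is nonnegative, and DP bounds it from above. These two facts give the theorem for all scenarios and all parameter values at once.

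\textbf{2. Removing the MNAR penalty.} For MNAR processes, \citet{roburin2026} obtain a curve of privacy guarantees, along which a gain in $\epsilon$ may cost an increase in $\delta$. The sharper form gives one guarantee that is at least as good as every point of that curve. In Section~\ref{sec:fwl}, we use it to recover their results for the Laplace and Gaussian mechanisms and to extend them to MNAR.

\subsection{Closely related work}

The model and the theorem are due to \citet{roburin2026}. Earlier, \citet{mohapatra2024} had related MCAR missingness to subsampling. The only previous proof of the theorem that we know is the original one, which adapts the method of \citet{balle2018}. It splits the two mask distributions into four conditional laws and introduces an auxiliary mixture to equalize their weights, at a cost in total variation. It then applies advanced joint convexity and bounds the resulting terms with two couplings. A third coupling gives a second bound, and the theorem follows by interpolation. Of this argument we keep only the observation that the unchanged rows have the same law under both datasets.

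The ideas in our proof have clear precedents. Working with one event at a time is the usual elementary approach to subsampling \citep{li2012,ullman2017,steinke2022}, where a record is selected with the same probability under both datasets. Subtracting a constant before comparing two averages is the classical device behind the contraction coefficient of \citet{dobrushin1956}. Closest to our argument, \citet{duchi2013} compare two output densities of an $(\epsilon,0)$-locally private channel in the proof of their Theorem~1. They bound the difference by a multiple of the channel's smallest conditional density. We use an infimum in the same way, while keeping track of $\delta$ and of the two unequal masses on the fully missing record.

Our first step reduces the problem to a locally private channel. From there, one could also finish by citing the strong data processing inequality of \citet[Theorem~1]{nuradha2026}, which is more general than our estimate and extends the case $\delta=0$ of \citet{zamanlooy2024}. Its proof combines a contraction inequality of \citet{balle2019}, a two-point formula for contraction coefficients, and a comparison between divergences of different orders. The calculation given here needs none of these. Our contribution is this direct proof and its consequences for missing data.

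\section{Missing data and differential privacy}\label{sec:model}

This section recalls the framework of \citet{roburin2026}.

\textbf{Preliminary notations.} Samples lie in $\Z\subset\mathbb{R}^d$, and a dataset is a tuple $\data=(\z_1,\dots,\z_n)\in\Z^n$. We write $\mathbf{1}$ for the all-ones vector and $u_+=\max(u,0)$.

\subsection{Incomplete datasets and missing data processes}

A mask $\m\in\{0,1\}^d$ turns a sample $\z$ into the incomplete sample $\tilde\z(\m)$, in which feature $j$ is replaced by the symbol \texttt{NA} whenever $\m^{(j)}=1$. The mask $\mathbf{1}$ sends every sample to the same fully missing record, denoted $\NA$.

A missing feature process $\F$ assigns a random mask $\F(\z)$ to each sample. The missing data process $\D=\F^{\otimes n}$ masks the rows of a dataset independently, row $i$ according to $\F(\z_i)$. It is MCAR if $\Prob{\F(\z)=\m}$ does not depend on $\z$. It is MAR if, for each $\m$, this probability depends on $\z$ only through $\tilde\z(\m)$. Otherwise it is MNAR.

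The domain $\Zm\subset(\mathbb{R}\cup\{\texttt{NA}\})^d$ of incomplete samples may be any set containing $\NA$ and every $\tilde\z(\m)$ with $\Prob{\F(\z)=\m}>0$.

\subsection{Differential privacy on incomplete datasets}

Two datasets, complete or not, are neighbors if they differ in at most one row. We denote this relation by $\simeq$. For $\alpha\geq1$ and random variables $U,V$ with values in the same measurable space, let
\[
D_\alpha(U\,\|\,V)=\sup_{S\text{ measurable}}\Bigl(\Prob{U\in S}-\alpha\,\Prob{V\in S}\Bigr).
\]

\begin{definition}
A randomized algorithm $\A$ is $(\epsilon,\delta)$-DP if, for all inputs $\underline{x}\simeq\underline{y}$ and all measurable $S$,
\[
\Prob{\A(\underline{x})\in S}\leq e^\epsilon\,\Prob{\A(\underline{y})\in S}+\delta .
\]
Equivalently, $D_{e^\epsilon}(\A(\underline{x})\,\|\,\A(\underline{y}))\leq\delta$ for all $\underline{x}\simeq\underline{y}$.
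\end{definition}

Given an algorithm $\A$ on $\Zm^n$, the induced mechanism $\AD$ on $\Z^n$ masks its input according to $\D$ and runs $\A$ on the result with fresh randomness.

\section{Privacy amplification for generic DP algorithms}\label{sec:generic}

Amplification is governed by the probability that the differing record is at least partly observed. For neighbors $\data\simeq\data'$ that differ in row $i_*$, set
\[
p=\Prob{\F(\z_{i_*})\neq\mathbf{1}},\qquad p'=\Prob{\F(\z'_{i_*})\neq\mathbf{1}}.
\]
These are the quantities $p_{\data\mid\data'}$ and $p_{\data'\mid\data}$ of \citet{roburin2026}. We leave aside the case $\data=\data'$, in which every divergence below is zero.

\begin{restatable}{theorem}{MainThm}\label{thm:main}
Let $\epsilon>0$ and $\delta\in[0,1]$. Suppose that $\A$ is $(\epsilon,\delta)$-DP on $\Zm^n$, and let $\D=\F^{\otimes n}$ be arbitrary. Then the following hold for all neighbors $\data\simeq\data'$ in $\Z^n$.
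\begin{enumerate}
\item[(a)] For every $t\in[p,1]$,
\[
D_{1+t(e^\epsilon-1)}\bigl(\AD(\data)\,\|\,\AD(\data')\bigr)\leq t\delta+(p'-t)_+ .
\]
\item[(b)] For every $\lambda\in[0,1]$,
\[
D_{e^{\epsilon(\lambda)}}\bigl(\AD(\data)\,\|\,\AD(\data')\bigr)\leq\lambda\delta+(1-\lambda)\bigl(p\delta+e^{\epsilon'}|p-p'|\bigr),
\]
where $e^{\epsilon'}=1+p(e^\epsilon-1)$ and $e^{\epsilon(\lambda)}=\lambda e^\epsilon+(1-\lambda)e^{\epsilon'}$.
\end{enumerate}
\end{restatable}

Part (b) is Theorem~3.1 of \citet{roburin2026}. It follows from part (a) by taking $t=\lambda+(1-\lambda)p$. Both parts are proved in Appendix~\ref{app:main}.

\subsection{Interpretation for MNAR}

The term $(p'-t)_+$ vanishes once $t$ is at least $p'$. This suggests choosing $t$ equal to the largest probability of observation,
\[
\bar p=\sup_{\z\in\Z}\Prob{\F(\z)\neq\mathbf{1}}.
\]

\begin{corollary}\label{cor:uniform}
Under the assumptions of Theorem~\ref{thm:main}, $\AD$ is $\bigl(\ln(1+\bar p(e^\epsilon-1)),\ \bar p\delta\bigr)$-DP.
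\end{corollary}

\citet[Section~3.1]{roburin2026} instead take the supremum over neighbors of each parameter in part (b). For every $\lambda$, both suprema are at least as large as the parameters of Corollary~\ref{cor:uniform}, because $\lambda+(1-\lambda)\bar p\geq\bar p$.

The gap can be substantial. Suppose that $\A$ is $(\ln3,0)$-DP and that the probability of observation takes the two values $1/4$ and $1/2$. Part (b) gives the curve $\bigl(\ln(2+\lambda),(1-\lambda)/2\bigr)$, whereas Corollary~\ref{cor:uniform} gives $(\ln2,0)$.

\subsection{Interpretation for MAR (and MCAR)}

Since $\tilde\z(\mathbf{1})=\NA$ for every $\z$, the MAR condition makes $\Prob{\F(\z)\neq\mathbf{1}}$ a constant $p_*$. Corollary~\ref{cor:uniform} with $\bar p=p_*$ is then the MAR guarantee of \citet[Section~3.2]{roburin2026}. Appendix~\ref{app:sharp} gives an example attaining it, and shows that the last term in part (a) cannot be dropped in general.

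\section{Privacy amplification for feature-wise Lipschitz queries}\label{sec:fwl}

When $\bar p=1$, Corollary~\ref{cor:uniform} returns the original parameters. \citet[Section~4]{roburin2026} show that, under MAR, noise-adding mechanisms can still benefit if each row has few observed features. We now obtain their two theorems for arbitrary missing data processes.

\subsection{Queries under bounded observation}

Let $\Z\subset[-1,1]^d$, and let $I$ replace each \texttt{NA} by $0$.

\begin{definition}
A query $f_I:\Zm^n\to\mathbb{R}^k$ is feature-wise Lipschitz (FWL) for a norm $\|\cdot\|$, with constants $L_1,\dots,L_d\geq0$, if replacing one row $x$ by $y$ changes its value by at most $\sum_{j}L_j|I(x)^{(j)}-I(y)^{(j)}|$ in that norm.
\end{definition}

\begin{assumption}\label{ass:rho}
There is $\rho\in(0,1]$ such that, for every $\z$, the mask $\F(\z)$ almost surely leaves at most $\rho d$ features observed.
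\end{assumption}

Let $C=2\sum_jL_j$, which we assume positive. Let $\tilde C$ be twice the sum of the $\lfloor\rho d\rfloor$ largest $L_j$.

\subsection{Amplification for the Laplace and Gaussian mechanisms}

\begin{corollary}\label{cor:fwl}
Let $\D$ satisfy Assumption~\ref{ass:rho}. For $\epsilon>0$, put $\tilde\epsilon=(\tilde C/C)\epsilon$ and $\bar\epsilon=\ln(1+\bar p(e^{\tilde\epsilon}-1))$.
\begin{enumerate}
\item[(i)] If $f_I$ is FWL for $\|\cdot\|_1$ and $\A$ adds independent Laplace noise of scale $C/\epsilon$ to each coordinate of $f_I$, then $\AD$ is $(\bar\epsilon,0)$-DP.
\item[(ii)] Let $\epsilon,\delta\in(0,1]$ and $c>\sqrt{2\ln(1.25/\delta)}$. If $f_I$ is FWL for $\|\cdot\|_2$ and $\A$ adds independent centered Gaussian noise of standard deviation $cC/\epsilon$ to each coordinate of $f_I$, then $\AD$ is $(\bar\epsilon,\bar p\delta)$-DP.
\end{enumerate}
\end{corollary}

The proof, in Appendix~\ref{app:fwl}, applies Corollary~\ref{cor:uniform} on a smaller domain $\Zm$.

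\section{Limitations \& future work}

Like the original proof, ours requires rows to be masked independently. \citet{roburin2026} give an example in which dependent masks degrade privacy. It would be useful to know which weak forms of dependence still allow amplification.

Theorem~\ref{thm:main} also uses only the overlap of the two masked records at $\NA$. They may overlap at partly observed values too, and the inequality of \citet{nuradha2026} can then give more. Finally, applying Corollary~\ref{cor:uniform} requires an upper bound on $\bar p$. Under MNAR, the observed fraction of nonempty rows estimates an average over samples, so it does not by itself supply such a bound.

\begin{thebibliography}{99}

\bibitem[Balle et~al.(2018)]{balle2018}
B.~Balle, G.~Barthe, and M.~Gaboardi.
Privacy amplification by subsampling: Tight analyses via couplings and divergences.
In \emph{NeurIPS}, 2018. arXiv:1807.01647.

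\bibitem[Balle et~al.(2019)]{balle2019}
B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek.
Privacy amplification by mixing and diffusion mechanisms.
In \emph{NeurIPS}, 2019.

\bibitem[Dobrushin(1956)]{dobrushin1956}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains, I.
\emph{Theory of Probability and Its Applications}, 1(1):65--80, 1956.

\bibitem[Duchi et~al.(2013)]{duchi2013}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright.
Local privacy, data processing inequalities, and minimax rates.
arXiv:1302.3203, 2013.

\bibitem[Dwork et~al.(2006)]{dwork2006}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, pages 265--284, 2006.

\bibitem[Dwork and Roth(2014)]{dwork2014}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

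\bibitem[Li et~al.(2012)]{li2012}
N.~Li, W.~Qardaji, and D.~Su.
On sampling, anonymization, and differential privacy or, $k$-anonymization meets differential privacy.
In \emph{ASIACCS}, 2012.

\bibitem[Mohapatra et~al.(2024)]{mohapatra2024}
S.~Mohapatra, J.~Zong, F.~Kerschbaum, and X.~He.
Differentially private data generation with missing data.
\emph{Proceedings of the VLDB Endowment}, 17, 2024.

\bibitem[Nuradha et~al.(2026)]{nuradha2026}
T.~Nuradha, I.~George, and C.~Hirche.
Information contraction under $(\varepsilon,\delta)$-differentially private mechanisms.
arXiv:2601.16845, 2026. Quantum version: arXiv:2512.16778.

\bibitem[Roburin et~al.(2026)]{roburin2026}
S.~Roburin, R.~Pinot, and E.~Scornet.
On the inherent privacy amplification of missing data.
arXiv:2602.01928, 2026.

\bibitem[Rubin(1976)]{rubin1976}
D.~B. Rubin.
Inference and missing data.
\emph{Biometrika}, 63(3):581--592, 1976.

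\bibitem[Steinke(2022)]{steinke2022}
T.~Steinke.
Composition of differential privacy \& privacy amplification by subsampling.
arXiv:2210.00597, 2022.

\bibitem[Ullman(2017)]{ullman2017}
J.~Ullman.
CS7880: Rigorous approaches to data privacy, POTW~\#1, Problem~1.
Course notes, Northeastern University, 2017.

\bibitem[Warner(1965)]{warner1965}
S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{Journal of the American Statistical Association}, 60(309):63--69, 1965.

\bibitem[Zamanlooy et~al.(2024)]{zamanlooy2024}
B.~Zamanlooy, S.~Asoodeh, M.~Diaz, and F.~P. Calmon.
$E_\gamma$-mixing time.
In \emph{ISIT}, pages 3474--3479, 2024.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:generic}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\MainThm*

\begin{proof}
Fix a measurable set $S$, and write $P=\Prob{\AD(\data)\in S}$ and $Q=\Prob{\AD(\data')\in S}$.

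\medskip
\noindent\textbf{I) A function of one record.}
Let $X$ and $X'$ be the masked versions of $\z_{i_*}$ and $\z'_{i_*}$. They equal $\NA$ with probabilities $1-p$ and $1-p'$. The tuple $R$ of the other masked rows is independent of row $i_*$ and has the same law under both datasets. Hence
\[
P=\E\,g(X),\qquad Q=\E\,g(X'),\qquad\text{where}\quad g(x)=\Prob{\A(x,R)\in S}
\]
and $(x,R)$ is the dataset with $x\in\Zm$ in row $i_*$. Averaging the DP inequality over $R$ gives $g(x)\leq e^\epsilon g(y)+\delta$ for all $x,y$. Let $g_0=\inf g$ and $h=g-g_0$. Then $0\leq h\leq1$ and, since $g_0\leq Q$,
\[
h\;\leq\;(e^\epsilon-1)g_0+\delta\;\leq\;(e^\epsilon-1)Q+\delta\;=:\;M .
\]

\noindent\textbf{II) Proof of (a).}
Using $h\leq M$ and $t\geq p$ in the first line, and $h\geq0$ in the second,
\begin{align*}
P-g_0=\E\,h(X)&\leq pM+(1-p)\,h(\NA)\leq tM+(1-t)\,h(\NA),\\
Q-g_0=\E\,h(X')&\geq(1-p')\,h(\NA).
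\end{align*}
Subtracting gives
\begin{equation}\label{eq:key}
P-Q\;\leq\;tM+(p'-t)\,h(\NA)\;\leq\;t(e^\epsilon-1)Q+t\delta+(p'-t)_+ .
\end{equation}
As $S$ is arbitrary, this is (a).

\medskip
\noindent\textbf{III) Proof of (b).}
Apply (a) with $t=\lambda+(1-\lambda)p$. Then $1+t(e^\epsilon-1)=e^{\epsilon(\lambda)}$ and $t\delta=\lambda\delta+(1-\lambda)p\delta$. Moreover $p'-t=(1-\lambda)(p'-p)-\lambda(1-p')$ and $e^{\epsilon'}\geq1$, so $(p'-t)_+\leq(1-\lambda)e^{\epsilon'}|p-p'|$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}

\begin{proof}
Every pair of distinct neighbors has $p,p'\leq\bar p$. Apply Theorem~\ref{thm:main}(a) with $t=\bar p$.
\end{proof}

\subsection{Sharpness of the bounds}\label{app:sharp}

Nothing in this subsection is needed for the proofs above.

\medskip
\noindent\textbf{The coefficient of $(p'-t)_+$.}
In \eqref{eq:key} we bounded $u=h(\NA)$ by $1$. The DP inequalities for $S$ and for its complement give, respectively,
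\[
u\leq(e^\epsilon-1)g_0+\delta\qquad\text{and}\qquad u\leq(e^\epsilon-1)(1-g_0-u)+\delta .
\]
Adding them yields $u\leq\kappa:=(e^\epsilon-1+2\delta)/(e^\epsilon+1)$. Thus part (a) also holds with $\kappa\,(p'-t)_+$ as its last term. This is the constant that appears in \citet{nuradha2026}.

\medskip
\noindent\textbf{Two equality cases.}
We use randomized response \citep{warner1965}, as is standard in lower bounds for subsampling \citep{balle2018}. Take $n=d=1$, $\Z=\{0,1\}$, $\data=(1)$, $\data'=(0)$ and $S=\{1\}$. Put $r=(1-\delta)/(e^\epsilon+1)$, so that $1-r=r+\kappa=e^\epsilon r+\delta$. Let $\A$ output a bit, equal to $1$ with probability $1-r$ on one chosen input $x_0$ and with probability $r$ on the others. This algorithm is $(\epsilon,\delta)$-DP.

First let $x_0=1$, and let each sample be observed with probability $p_*$. Then $Q=r$ and
\[
P=r+p_*\kappa=\bigl(1+p_*(e^\epsilon-1)\bigr)Q+p_*\delta,
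\]
so the guarantee of Corollary~\ref{cor:uniform} is attained.

Next let $x_0=\NA$, and let $\F$ always hide $1$ and never hide $0$. Then $p=0$, $p'=1$ and $P-Q=\kappa$. Taking $t=0$ shows that $\kappa$ cannot be replaced by a smaller constant.

\section{Proofs of Section~\ref{sec:fwl}}\label{app:fwl}

We use two standard facts \citep[Theorems~3.6 and~A.1]{dwork2014}. Suppose that a query changes by at most $\Delta>0$ between neighbors. If the change is measured in $\|\cdot\|_1$, adding independent Laplace noise of scale $\Delta/\epsilon_0$ to each coordinate is $(\epsilon_0,0)$-DP. If it is measured in $\|\cdot\|_2$, adding independent Gaussian noise of standard deviation $c\Delta/\epsilon_0$ is $(\epsilon_0,\delta)$-DP, provided that $\epsilon_0\in(0,1)$ and $c>\sqrt{2\ln(1.25/\delta)}$. The second fact extends to $\epsilon_0=1$, because $c$ and $\epsilon_0$ can be decreased slightly with their ratio fixed.

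\begin{proof}[Proof of Corollary~\ref{cor:fwl}]
By Assumption~\ref{ass:rho}, we may restrict $\Zm$ to its elements of the form $\tilde\z(\m)$ with at most $\rho d$ observed features. This set still contains $\NA$. We bound the sensitivity on it as in \citet{roburin2026}: for any two of its elements $x$ and $y$,
\[
\sum_{j=1}^dL_j\bigl|I(x)^{(j)}-I(y)^{(j)}\bigr|\leq\sum_{j\text{ observed in }x}L_j+\sum_{j\text{ observed in }y}L_j\leq\tilde C .
\]
If $\tilde C=0$, the query is constant on the restricted domain and the claim is immediate. Otherwise $C/\epsilon=\tilde C/\tilde\epsilon$. The two facts above then show that, on the restricted domain, $\A$ is $(\tilde\epsilon,0)$-DP in case (i) and $(\tilde\epsilon,\delta)$-DP in case (ii). Corollary~\ref{cor:uniform} concludes the proof.
\end{proof}

\end{document}
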